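\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\query}{\mathsf{q}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lrep}{L_{\mathsf{rep}}}

\title{\textbf{Bounded-State In-Context Learners Can Be Trained\\ on Quadratically Shorter Prompts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

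\begin{abstract}
Sequence models acquire in-context learning by training on prompts that each hold $N$ examples from a random task, and they are often deployed with $M\gg N$ examples. Zhang, Frei and Bartlett asked how long the training prompts have to be. For one layer of linear self-attention and Gaussian linear regression, they found an error of order $1/M+1/N^2$.

We answer the question, up to logarithmic factors, for the class of all models that pass at most $S$ bits between neighboring positions. It contains finite-precision deep linear transformers with arbitrary nonlinear token-wise layers and positional encodings, state-space models and recurrent networks. We construct one training objective that uses $N=\widetilde O(\sqrt{MS})$ examples per task and equals the length-$M$ risk up to inverse polynomial error, simultaneously for every such model, every task distribution and every bounded loss. We show that below this length no training method succeeds in general, even for linear regression with infinitely many tasks. Above it, the worst-case number of tasks required is $\exp(\widetilde\Theta(MS/N))$. The proof establishes a general fact about computation: the acceptance probability of an algorithm that reads $M$ i.i.d.\ samples with $S$ bits of memory is close to a polynomial of degree $\widetilde O(\sqrt{MS})$ in the sampling distribution. Hence every moment-matching construction yields a memory--sample tradeoff.
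\end{abstract}

\section{Introduction}

A sequence model performs \emph{in-context learning} (ICL) when it reads labeled examples of a new task and predicts the label of a query with no change to its weights. In the framework of Garg et al.~\cite{GTLV22}, this ability is learned from prompts, each made of $N$ i.i.d.\ examples from a randomly drawn task. The result is a learning algorithm, and we would like to run it on $M$ examples, where $M$ may be far larger than the number available for any training task.

Zhang, Frei and Bartlett~\cite{ZFB23} kept the two lengths separate and asked how large each must be. They settled the question for a single linear self-attention layer trained on $d$-dimensional Gaussian linear regression. With isotropic covariates, the relative error of the trained model is $O(d/M+d^2/N^2)$. The second term does not vanish with more test examples, but it is no larger than the first once $N\ge\sqrt{Md}$. So this model makes good use of quadratically more examples than it saw in training. In the same paper, the error of GPT2 models jumps as soon as $M>N$.

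This leaves open what short prompts can teach a deep nonlinear model about long ones. The square root could be an accident of one explicit formula. In general the law of short prompts does not determine the law of long prompts, and a model with positional encodings can behave arbitrarily at positions it has never visited.

In this work, we show that the square root is a general law, and that the quantity it depends on is the size of the model's state. Our main contributions are as follows.
\begin{itemize}
\item We give an explicit objective that stretches a short prompt to length $M$ by repeating its examples, and combines the resulting losses with signed weights. With $N=\widetilde O(\sqrt{MS})$, it matches the length-$M$ risk of every model with $S$ bits of state. We assume nothing about the hypothesis class, the covariates, the noise, or the smoothness and weights of the model. Minimizers and expected gradients therefore transfer from short prompts to long ones.
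\item We prove that this is optimal. There are linear regression problems on which a model with $S=O(d\log M)$ has error $M^{-3}$, while every training method that sees prompts of length $c\sqrt{Md/\log M}$ has error $\Omega(d/M)$.
\item We determine the price of short prompts. For lengths between $\sqrt{MS}$ and $M$, the worst-case number of training tasks $B$ satisfies $N\log B=\widetilde\Theta(MS)$.
\item We deduce a general memory--sample tradeoff. If $N$ samples cannot tell two mixtures apart at all, then a streaming algorithm with $S$ bits needs $\widetilde\Omega(N^2/S)$ samples.
\end{itemize}

\section{Additional Related Work}\label{sec:related}

The effect of a mismatch between training and test lengths in ICL has been analyzed for particular problems. Besides~\cite{ZFB23}, Wu et al.~\cite{WZC24} showed that a pretrained linear attention layer is competitive with ridge regression when the two lengths are close. Cannella et al.~\cite{CTHP26} studied Poisson empirical Bayes. They identified the predictor at long lengths with a fractional posterior and proved a regret bound that saturates at $\widetilde O(1/N)$. These works analyze the ordinary training objective. We ask what the best objective can achieve, and we allow every task distribution.

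Another line of work asks when two models that agree on short inputs must agree on long ones. Huang et al.~\cite{HYB25} proved identification in the limit for a class of transformers. Chen, Ma and Li~\cite{CML25} gave finite bounds for automata and other classes; for automata the length is linear in the number of states, and so exponential in $S$. Izzo, Nichani and Lee~\cite{INL25} gave bounds for one- and two-layer transformers in terms of weight norms, margins and vocabulary size. Those bounds cover all test lengths at once. Ours concerns a given test length and i.i.d.\ examples, but it needs no realizability and holds at any depth with any weights. Training interventions that help recurrent models on long inputs were studied empirically in~\cite{BG25}.

Learning from many tasks with few examples each has been studied for VC classes~\cite{YHC13}, mixed linear regression~\cite{KSS20} and shared representations~\cite{ABB24}. The closest statistical precedent concerns a population of coins. Given enough coins, $N$ flips of each determine the distribution of biases to Wasserstein distance $O(1/N)$, although each bias is known only to within $1/\sqrt N$~\cite{TKV17,VKVK19}. This is the one-parameter form of the quadratic gain. Our bound does not depend on the dimension of the task family, which may be infinite.

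Memory--sample tradeoffs are known for specific learning problems~\cite{Raz16,SSV19} and for detecting repeated samples in a stream~\cite{JT19,Din20}. The nearest results to ours are in the random-query model of Raz and Zhan~\cite{RZ20}. There Dinur~\cite{Din24} proved their conjectured quadratic tradeoff for parity, the same tradeoff for majority, and a general bound in terms of total influence. Our approximation theorem gives a general bound in terms of approximate degree, which recovers the first two up to logarithmic factors.

Several of our tools are classical. Signed combinations over sample sizes go back to Richardson extrapolation and the jackknife; see~\cite{JH20}. Zhandry~\cite{Zha12} used the fact that expectations under sampling from a pool of size $K$ are polynomials in $1/K$, and we control such polynomials with Markov's inequality as in~\cite{CGTH24}. Our extrapolating polynomial is a fast decreasing polynomial~\cite{IT90}, related to those of~\cite{BEK99,BCWZ99}. The lower bound is a form of secret sharing, whose connection with approximate degree was developed in~\cite{BIVW16}. To our knowledge, the replay scheme and the coefficient bound of Lemma~\ref{lem:coef} are new.

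\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log M$. All functions are measurable.

\subsection{In-context learning}

A \emph{task} is a probability distribution $P$ on a space $\calZ$ of labeled examples $z=(x,y)$, and $\pi$ denotes a distribution over tasks. A \emph{prompt of length $n$} is obtained by drawing $P\sim\pi$ and then $z_1,\dots,z_n,z_\query$ i.i.d.\ from $P$. This includes the settings of~\cite{GTLV22,ZFB23} for any hypothesis class, with or without noise, and with a covariate distribution that may vary across prompts.

A \emph{learner} $f$ maps $(z_1,\dots,z_M,x_\query)$ to a prediction. For a loss $\ell$ with values in $[0,1]$, its risk at the test length $M$ is
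\[
L(f)=\E\,\ell\big(f(z_1,\dots,z_M,x_\query),\,y_\query\big).
\]
We want to minimize $L$ over a class of learners, given only prompts of length $N<M$.

\subsection{Networks with bounded state}\label{sec:state}

We restrict only the amount of information that moves along the sequence.

\begin{definition}[State size]
Give each position $t\in[M]$ a register of unlimited size, initially holding $(z_t,z_\query)$. A \emph{sweep of width $s$} starts with an $s$-bit state equal to zero and visits the positions in increasing or in decreasing order. At each position it applies a map to the pair (state, register). This map is arbitrary and may depend on the sweep and the position. A function of $(z_1,\dots,z_M,z_\query)$ has \emph{state size $S$} if its value can be read from register $M$ after a fixed sequence of sweeps of total width at most $S$.
\end{definition}

A learner does not use $y_\query$, and its loss has the same state size as the learner itself. In $p$-bit arithmetic, a causal linear attention layer of embedding dimension $D$ is one sweep of width $pD^2$ that carries the running sum of key--value products. An unmasked layer, as in~\cite{ZFB23,ACDS23}, takes two sweeps, one to form the sum and one to distribute it. The query token is processed at position $M$. Gated linear attention, state-space layers, recurrent layers and causal sliding-window attention are also single sweeps. Feed-forward layers, token-wise normalization and positional encodings cost nothing, and $S$ adds over layers.

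Softmax attention with unrestricted weights need not have a small state. Softmax transformers of fixed size with bounded weights are uniformly close to learners of polylogarithmic state size (Lemma~\ref{lem:softmax}).

\subsection{Training procedure}\label{sec:procedure}

Ordinary training at length $N$ cannot work for this class, since it never exercises positions beyond $N$. The predictors found in~\cite{ZFB23} suggest a remedy. At length $n$ they have the form $x_\query^\top A\,\frac1n\sum_{i\le n}y_ix_i$, so their squared risk $R_n$ is affine in $1/n$. Hence
\[
R_M=\Big(\frac2M-1\Big)R_1+\Big(2-\frac2M\Big)R_2 .
\]
For these predictors, allowing a negative weight removes the $1/N^2$ term altogether. We look for a signed combination that works with no formula for the model.

\begin{definition}[Replay]
Let $\bar M=2^{\lceil\log_2M\rceil}$. Arrange \emph{slots} $0,\dots,\bar M-1$ on a cycle, with \emph{link} $i$ joining slots $i$ and $i+1 \pmod{\bar M}$. Assign to position $t$ the slot $\rev(t-1)$, where $\rev$ reverses the $\log_2\bar M$ binary digits. For $k\ge1$, draw $k$ links independently and uniformly, and delete them. This leaves at most $k$ arcs, which we number $1,2,\dots$ by their smallest slots. Let $\sigma_k(t)$ be the number of the arc that contains the slot of position $t$. The \emph{$k$-example replay loss} is
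\[
L_k(f)=\E\,\ell\big(f(z_{\sigma_k(1)},\dots,z_{\sigma_k(M)},x_\query),\,y_\query\big).
\]
\end{definition}

For instance, with $M=8$ and arcs $\{0,1,2\},\{3,4\},\{5,6,7\}$, the model reads
\[
z_1,\,z_2,\,z_1,\,z_3,\,z_1,\,z_3,\,z_2,\,z_3 .
\]
Given real weights $a_1,\dots,a_N$, we train on
\[
\Lrep(f)=\sum_{k=1}^N a_kL_k(f).
\]
This is an expectation over prompts of length $N$. Its empirical version $\widehat L_{\mathsf{rep}}$ averages over $B$ independent prompts, with fresh maps $\sigma_1,\dots,\sigma_N$ for each.

\section{Main results}

In Section~\ref{sec:upper} we show that the replay objective reproduces the risk on long prompts. In Section~\ref{sec:lower} we show that its prompt length and its number of tasks are optimal. In Section~\ref{sec:memory} we turn the first result into a lower bound for bounded-memory algorithms.

\subsection{Short prompts determine the risk on long prompts}\label{sec:upper}

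\begin{theorem}[Square-root law]\label{thm:main}
Let $M\ge32$, $S\ge1$ and $\eps\in(0,1/2)$, and put
\[
H=\big(S\log M+\log(1/\eps)\big)\log^2M .
\]
Suppose $C\sqrt{MH}\le N\le M$. Then there are explicit weights $a_1,\dots,a_N$, depending only on $M,N,S,\eps$, with
\[
\sum_ka_k=1,\qquad W:=\sum_k|a_k|\le\exp\Big(\frac{CMH\log M}{N}\Big),
\]
such that for every task distribution, every loss in $[0,1]$ and every learner $f$ of state size $S$,
\[
|\Lrep(f)-L(f)|\le\eps .
\]
More generally, let $F$ be any $[-1,1]$-valued function of state size $S$. For every $z_\query$ and every $P$, with $z_1,z_2,\dots$ i.i.d.\ from $P$,
\begin{equation}\label{eq:main}
\Big|\E F(z_1,\dots,z_M,z_\query)-\sum_{k=1}^Na_k\,\E F(z_{\sigma_k(1)},\dots,z_{\sigma_k(M)},z_\query)\Big|\le\eps .
\end{equation}
\end{theorem}

The proof is outlined in Section~\ref{sec:ideas} and given in Appendix~\ref{app:main}. For $\eps=M^{-O(1)}$, the required length is $O(\sqrt{MS}\log^{3/2}M)$. The mild dependence on $\eps$ matters, because the risks of good learners at length $M$ often differ only at the scale $1/M$.

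The individual terms $L_k(f)$ may be far from $L(f)$. A model can store a fingerprint of one example, notice that it is repeated, and change its output. The theorem says that, with $S$ bits, all such effects cancel in the weighted sum.

\begin{corollary}[Training]\label{cor:train}
In the setting of Theorem~\ref{thm:main}, let $\calF$ be any class of learners of state size $S$.
\begin{enumerate}
\item If $f\in\calF$ and $\Lrep(f)\le\inf_\calF\Lrep+\eta$, then $L(f)\le\inf_\calF L+\eta+2\eps$.
\item If $\calF$ is finite and $B\ge2W^2\eps^{-2}\log(2|\calF|/\delta)$, then with probability at least $1-\delta$ every minimizer $\hat f$ of $\widehat L_{\mathsf{rep}}$ satisfies $L(\hat f)\le\min_\calF L+4\eps$.
\end{enumerate}
\end{corollary}

For a finite-precision network, $\log_2|\calF|$ is at most the number of bits in its parameters. For bounded softmax transformers of fixed size and a Lipschitz loss, we can apply the corollary to the approximants of Lemma~\ref{lem:softmax}. This gives $N=\sqrt M\log^{O(1)}(M/\eps)$, with an exponent that depends on the head dimension.

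The theorem also applies to gradients. For the layers listed in Section~\ref{sec:state}, backpropagation is again a sequence of sweeps: the registers keep the forward values, reverse sweeps carry the derivatives with respect to the states, and one more sweep sums a given coordinate of the gradient. In $p$-bit arithmetic, each coordinate therefore has state size at most $2S+p$. Apply \eqref{eq:main}, at this state size, to the coordinates clipped to $[-1,1]$. At every parameter value, the expected weighted replay gradient is then within $\eps$ of the expected gradient on long prompts, in every coordinate. Choosing $\eps=2^{-p}$ affects $H$ by only a constant factor. Population gradient descent with replay is thus population gradient descent at length $M$, with each step perturbed by the size of a rounding error.

\subsection{Optimality of the prompt length and the number of tasks}\label{sec:lower}

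We now show that no other method does much better, even if it may output a learner of any size. The hard tasks are linear regression problems. For $w\in[0,1]^d$, the task $P_w$ draws $x$ uniformly from the standard basis of $\R^d$ and draws $y\in\{0,1\}$ with $\E[y\mid x]=\langle w,x\rangle$. Predictions lie in $[0,1]$ and the loss is the squared loss. Up to a noise term that does not depend on $f$, the risk is
\[
\Err_\pi(f)=\E\big(f(z_1,\dots,z_M,x_\query)-\langle w,x_\query\rangle\big)^2 .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d$ be a positive multiple of $9$, and let $M\ge32$ satisfy $M\ge64d\log M$. There is a family $\{\pi_s\}$ of $2^{d/9}$ distributions over the tasks $P_w$ with the following properties.
\begin{enumerate}
\item For each $s$, some learner $f_s$ of state size $2d\lceil\log_2(M+1)\rceil$ has $\Err_{\pi_s}(f_s)\le M^{-3}$.
\item Consider any randomized procedure that maps $B$ prompts of length $N\ge1$ to a learner $\hat f$. Suppose that
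\[
N\le c\sqrt{\frac{Md}{\log M}},\qquad\text{or that}\qquad N\le\frac{cM}{\log M}\ \text{ and }\ \log(8B)\le\frac{cMd}{N\log M}.
\]
Then for some $s$, training on prompts from $\pi_s$ gives $\E\Err_{\pi_s}(\hat f)\ge d/(2304M)$. In the first case this holds even if the procedure is given the exact law of a length-$N$ prompt.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Each $f_s$ is a function of $\sum_tx_tx_t^\top$, $\sum_ty_tx_t$ and $x_\query$, so its state is that of one linear attention layer.

Compare this with Corollary~\ref{cor:train}, applied to $\calF=\{f_s\}$ with $\eps=\delta=M^{-3}$. It gives expected error $O(M^{-3})$ whenever
\[
C\sqrt{Md}\,\log^2M\le N\le M\qquad\text{and}\qquad\log B\ge\frac{CMd\log^5M}{N}.
\]
So the achievable error drops from $\Omega(d/M)$ to $O(M^{-3})$ at $N=\widetilde\Theta(\sqrt{MS})$. From there up to $N=cM/\log M$, the transition occurs at $N\log B=\widetilde\Theta(MS)$. In particular, the exponential size of $W$ cannot be avoided. Taking $d$ of order $M/\log M$ shows that some restriction on the state is also necessary, since otherwise $N$ must be $\Omega(M/\log M)$.

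\subsection{Memory--sample tradeoffs from moment matching}\label{sec:memory}

The weighted sum in \eqref{eq:main} is a polynomial of degree at most $N$ in $P$. So a bounded-memory algorithm cannot detect a property that is invisible to such polynomials. The algorithms below may be randomized, and their updates may depend on time and use unlimited computation.

\begin{corollary}\label{cor:memory}
Consider an algorithm that makes $r$ passes over $M\ge32$ samples with $s\ge1$ bits of memory.
\begin{enumerate}
\item Let $\pi_0,\pi_1$ be task distributions under which the laws of $N$ samples are within total variation distance $\delta\in[0,1/36]$. If the acceptance probabilities under $\pi_0$ and $\pi_1$ differ by at least $1/3$, then
\[
M\,r\,s\,\log^4M\ge c\,N\min\{N,\log(1/\delta)\}.
\]
\item Let $h:\{0,1\}^n\to\{0,1\}$. If for every $x$ the algorithm computes $h(x)$ with probability at least $2/3$ from i.i.d.\ uniform pairs $(i,x_i)$, then
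\[
M\,r\,s\,\log^3M\ge c\,\widetilde{\deg}(h)^2 .
\]
Here $\widetilde{\deg}(h)$ is the least degree of a polynomial that is within $1/3$ of $h$ on $\{0,1\}^n$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Parity and majority have $\widetilde{\deg}=\Theta(n)$~\cite{Pat92}, so the second part gives another proof of the $\widetilde\Omega(n^2)$ tradeoffs of Dinur~\cite{Din24}.

\section{Proof ideas}\label{sec:ideas}

In this section we outline the proof of Theorem~\ref{thm:main}. We fix $P$ and $z_\query$ and regard $F$ as a function on $\calZ^M$.

\subsection{Splitting the computation into blocks}

Call $F$ \emph{$S$-separable} if, for every partition of $[M]$ into intervals $I_1,\dots,I_R$, it is a sum of at most $2^{S(R-1)}$ products $\prod_{r=1}^RF_r(z_{I_r})$ with all $|F_r|\le1$. The following crossing-sequence argument is our only use of the architecture.

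\begin{lemma}\label{lem:sep}
A $[-1,1]$-valued function of state size $S$ is $S$-separable.
\end{lemma}

Appending positions that $F$ ignores preserves separability. So we assume in the next three lemmas that $M\ge32$ is a power of two.

\subsection{Expansion of the replay loss}

Let $g_k=\E F(z_{\sigma_k(1)},\dots,z_{\sigma_k(M)})$. For a proper subset $J$ of the links, let $\gamma(J)$ be the mean of $F$ when each connected component formed by $J$ is filled with a single example, independently across components. Define
\[
c(J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\gamma(J'),\qquad c_j=\sum_{|J|=j}c(J)\quad(0\le j<M).
\]
Then $c_0=\E F(z_1,\dots,z_M)$ is the quantity we want.

\begin{lemma}\label{lem:expand}
For every $k\ge1$, we have $g_k=\sum_{j=0}^{M-1}c_j(1-j/M)^k$.
\end{lemma}

For an arbitrary bounded function, the definition gives only $|c_j|\le2^j\binom Mj$. Our key estimate is that for separable functions the exponent grows like $\sqrt j$.

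\begin{lemma}\label{lem:coef}
If $F$ is $S$-separable, then for every $P$ and every $1\le j<M$,
\[
|c_j|\le6\,e^{\alpha\sqrt j},\qquad\text{where }\ \alpha=3\sqrt{S\log(16M^5)} .
\]
\end{lemma}

This is where bit reversal enters. For \emph{every} power of two $R\le M$, it sends the $R$ consecutive blocks of positions to the $R$ residue classes of slots modulo $R$. The links join each residue class only to the next one. For a product of block functions, the generating function of the $c_j$ is therefore the trace of a product of $R$ matrices, which H\"older's inequality controls. The resulting bound on $\log|c_j|$ is of order $SR+(j/R)\log M$. One replay scheme serves all $R$, so we may choose $R$ separately for each $j$.

\subsection{Extrapolation}

For $p(x)=\sum_{k=1}^Na_kx^k$, Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:filter}
\sum_{k=1}^Na_kg_k=p(1)\,c_0+\sum_{j=1}^{M-1}c_j\,p(1-j/M).
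\end{equation}
We need $p(1)=1$, and we need $p$ to decay faster than the coefficients grow. Near the end of an interval, a bounded polynomial of degree $N$ can fall by a factor of about $e^{-N\sqrt u}$ within distance $u$. At $u=j/M$, this has the same dependence on $j$ as Lemma~\ref{lem:coef}, and it wins when $N$ is somewhat larger than $\alpha\sqrt M$.

\begin{lemma}\label{lem:poly}
Let $\alpha\ge1$ and $\eps\in(0,1/2)$, and put
\[
j_0=\lceil\log(12M/\eps)\rceil,\qquad\beta=(\alpha+3\sqrt{j_0})\sqrt M,\qquad\kappa=\lceil\log_4M\rceil .
\]
If $10\kappa\beta\le N\le M$, there is an explicit real polynomial $p(x)=\sum_{k=1}^Na_kx^k$ with $p(1)=1$,
\[
|p(1-j/M)|\le\frac{\eps}{6M}e^{-\alpha\sqrt j}\quad\text{for all }j\in[M],\qquad\text{and}\qquad\sum_k|a_k|\le(8M^3)^{11\kappa^2\beta^2/N}.
\]
\end{lemma}

Theorem~\ref{thm:main} follows by inserting Lemmas~\ref{lem:coef} and~\ref{lem:poly} into \eqref{eq:filter}.

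\section{Conclusion and future work}

We determined how long training prompts must be for in-context learners with $S$ bits of state. Up to logarithmic factors, $\sqrt{MS}$ examples per task suffice for every task distribution and are necessary for some. At longer lengths, the worst-case number of tasks is $\exp(\widetilde\Theta(MS/N))$. Short prompts thus contain enough information to train for quadratically longer ones, although extracting it can be exponentially expensive.

The results have several limits. Replay saves distinct examples and does not save computation, since the model still runs on sequences of length $M$. We show that the training problems at the two lengths are equivalent, and we do not show that gradient descent solves either one. Our upper and lower bounds also differ by logarithmic factors.

It would be useful to know which model classes admit weights of polynomial size, as the one-layer predictors of Section~\ref{sec:procedure} do. Another direction is to replace i.i.d.\ examples by dependent sequences. Finally, in the random-covariance experiments of~\cite{ZFB23} the jump in error beyond the training length is the failure that replay is designed to prevent, and it is natural to test whether small weights already remove it in practice.

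\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:sep}}

A \emph{transcript} specifies, for each sweep and each of the $R-1$ boundaries between intervals, the state that crosses that boundary. There are at most $2^{S(R-1)}$ transcripts. Given one, the interval $I_r$ can run all sweeps on its own positions, reading its incoming states from the transcript. Let $F_r(z_{I_r})$ be the indicator that all its outgoing states agree with the transcript. For $r=R$, multiply this indicator by the value read from register $M$, clipped to $[-1,1]$.

For the true transcript, the product of the $F_r$ equals $F$. For any other transcript, consider the first crossing, in order of execution, at which it differs from the true one. The interval that sends this state has received only correct states so far. It computes the true outgoing state, so its indicator is zero. Summing over transcripts gives $F$. \qed

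\subsection{Proof of Lemma~\ref{lem:expand}}

M\"obius inversion gives $\gamma(J)=\sum_{J'\subseteq J}c(J')$. Let $J_k$ be the set of links that survive $k\ge1$ deletions. It is a proper subset, and $g_k=\E\gamma(J_k)$. A fixed set of $j$ links is contained in $J_k$ with probability $(1-j/M)^k$. \qed

\subsection{Proof of Lemma~\ref{lem:coef}}

In the first three steps, $P$ is the uniform distribution on a list $u_1,\dots,u_K\in\calZ$, with repetitions allowed and $K\le16M^4$.

\paragraph{Step One: A generating function}
For $v\in[K]^{\Z_M}$, let $\Phi(v)$ be the value of $F$ when slot $i$ holds $u_{v_i}$. Let $\Pi$ be the $K\times K$ matrix with all entries $1/K$. For $\rho\in\mathbb C$, put
\[
V_\rho=\Pi+\rho(I-\Pi),\qquad G(\rho)=\sum_v\Phi(v)\prod_{i\in\Z_M}V_\rho(v_i,v_{i+1}).
\]
A proper subset $J$ of the links forms $M-|J|$ components. The weight
\[
\prod_{i\in J}I(v_i,v_{i+1})\prod_{i\notin J}\Pi(v_i,v_{i+1})
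\]
equals $K^{-(M-|J|)}$ if $v$ is constant on each component, and it is zero otherwise. So summing it against $\Phi$ gives $\gamma(J)$. Replacing $I$ by $I-\Pi$ on the links of $J$ and expanding gives $c(J)$. Hence, for $j<M$, the coefficient of $\rho^j$ in the polynomial $G$ is $c_j$.

\paragraph{Step Two: A trace inequality}
Let $R\le M$ be a power of two and let $n=M/R$. Split the positions into $R$ consecutive intervals of length $n$. On each interval the leading $\log_2R$ digits of $t-1$ are constant. So its slots form one residue class modulo $R$. Write
\[
Y_r=(v_r,v_{r+R},\dots,v_{r+(n-1)R})\in[K]^n\qquad(0\le r\le R),
\]
and note that $Y_R$ is a cyclic shift of $Y_0$. By separability, $\Phi$ is a sum of at most $2^{S(R-1)}$ products $\prod_{r=0}^{R-1}\Phi_r(Y_r)$ with $|\Phi_r|\le1$. With $T=V_\rho^{\otimes n}$, we also have
\[
\prod_{i\in\Z_M}V_\rho(v_i,v_{i+1})=\prod_{r=0}^{R-1}T(Y_r,Y_{r+1}).
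\]
Let $D_r$ be the diagonal matrix with entries $\Phi_r$. Let $U$ be the permutation matrix with $U(Y',Y)=1$ exactly when $Y'$ is the cyclic shift of $Y$. One product then contributes to $G(\rho)$ the amount
\[
\tr\big(D_0T\,D_1T\cdots D_{R-1}T\,U\big).
\]
The matrices $D_r$ and $U$ have operator norm at most one. The singular values of $V_\rho$ are $1$, once, and $|\rho|$, with multiplicity $K-1$. By Lemma~\ref{lem:holder}, the trace has modulus at most
\[
\|T\|_{(R)}^R=\big(1+(K-1)|\rho|^R\big)^n .
\]
On the circle $|\rho|^R=1/(16M^5)$, this is at most $(1+1/M)^M\le e$. So $|G(\rho)|\le e\,2^{S(R-1)}$ on that circle.

\paragraph{Step Three: Choosing the number of blocks}
Let $\lambda=\log(16M^5)$. Cauchy's estimate gives
\[
|c_j|\le e\,\exp\big(S(R-1)\log2+j\lambda/R\big).
\]
Put $x=\sqrt{j\lambda/S}$, and let $R$ be the smallest power of two with $R\ge\max\{x,1\}$. For $M\ge32$ we have $\lambda\le M$, so $x\le M$ and $R\le M$. Since $R-1\le2x$ and $R\ge x$,
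\begin{equation}\label{eq:finite}
|c_j|\le e\,\exp\big((1+2\log2)\sqrt{j\lambda S}\big)\le e\cdot e^{\alpha\sqrt j}.
\end{equation}

\paragraph{Step Four: General distributions}
Let $P$ be arbitrary, and let $P_K$ be the empirical distribution of $K$ independent draws from $P$. Each $\gamma(J)$ is the mean of a bounded function of $b\le M$ independent samples. Under $P_K$, these samples are selected by $b$ uniform indices in $[K]$. A given pattern of coincidences with $l$ distinct indices has probability
\[
(1/K)^{b-l}\prod_{i=0}^{l-1}(1-i/K).
\]
Conditionally on the pattern, the $l$ selected examples are i.i.d.\ from $P$. The displayed expression is a polynomial in $1/K$ of degree less than $M$. Its value at $0$ is $1$ if $l=b$ and $0$ otherwise. So there is a real polynomial $h$ of degree less than $M$ with
\[
h(1/K)=\E\,c_j(P_K)\quad\text{for all }K\ge1,\qquad h(0)=c_j(P).
\]
Let $K_0=4M^2$, and let $\|h\|$ be the maximum of $|h|$ on $[0,1/K_0]$. By Lemma~\ref{lem:markov}, $|h'|\le2M^2K_0\|h\|$ on this interval. Every point of the interval is within $K_0^{-2}$ of some $1/K$ with $K_0\le K\le K_0^2=16M^4$, and \eqref{eq:finite} applies to these $K$. Therefore
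\[
\|h\|\le e\cdot e^{\alpha\sqrt j}+\frac{2M^2}{K_0}\|h\|=e\cdot e^{\alpha\sqrt j}+\frac12\|h\| .
\]
It follows that $|c_j(P)|\le\|h\|\le6e^{\alpha\sqrt j}$. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}

Set
\[
n_0=\lfloor N/2\rfloor\ge N/3,\qquad m=\lceil9\kappa\beta^2/N\rceil,\qquad u_0=(m/\beta)^2 .
\]
Since $\beta^2\ge M\ge N$ and $N\ge10\kappa\beta$, we have $m\le10\kappa\beta^2/N\le\beta$. In particular $u_0\le1$. For $i\in[\kappa]$, let $\delta_i=4^{-i}$ and
\[
q_i(v)=\mathsf T_m\Big(\frac{1+\delta_i-2v}{1-\delta_i}\Big)\Big/\mathsf T_m\Big(\frac{1+\delta_i}{1-\delta_i}\Big),
\]
where $\mathsf T_m$ is the Chebyshev polynomial of degree $m$. Then $q_i(0)=1$, and all roots of $q_i$ lie in $[\delta_i,1]$. By Lemma~\ref{lem:cheb}, the denominator is at least $1$ and at least $\frac12\big(\frac{1+\sqrt{\delta_i}}{1-\sqrt{\delta_i}}\big)^m\ge\frac12e^{2m\sqrt{\delta_i}}$. The same lemma then gives
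\begin{equation}\label{eq:q}
|q_i(v)|\le
\begin{cases}
1,&0\le v\le1,\\
2e^{-m\sqrt v},&\delta_i\le v\le4\delta_i,\\
(6v)^m\le e^{2m\sqrt v},&v\ge1.
\end{cases}
\end{equation}
Define $p$ by
\[
p(1-u)=\underbrace{(1-u)^{n_0}\prod_{i=1}^\kappa q_i(u/u_0)}_{=:\,Q(u)}\ \cdot\ \prod_{l=1}^{j_0}\Big(1-\frac{Mu}{l}\Big).
\]

\paragraph{Degree and coefficients}
Clearly $p(1)=1$ and $p(0)=0$. Since $j_0\le\beta^2/M\le\beta^2/N$,
\[
\kappa m+j_0\le11\kappa^2\beta^2/N\le0.11N .
\]
So $\deg p\le N$. Moreover, $p(x)$ is $x^{n_0}$ times a product of $\kappa m+j_0$ factors of the form $(x-1+u)/u$, where
\[
1\ge u\ge\min\{\delta_\kappa u_0,1/M\}\ge\frac1{4M\beta^2}\ge\frac1{4M^3}.
\]
The absolute values of the coefficients of each such factor sum to at most $2/u\le8M^3$. This sum is submultiplicative, which proves the bound on $\sum_k|a_k|$.

\paragraph{Decay}
We claim that $|Q(u)|\le2e^{-\beta\sqrt u}$ on $[1/M,1]$. Put $v=u/u_0$, so that $m\sqrt v=\beta\sqrt u$. If $u\le u_0$, then $v\in[1/M,1]$ lies in $[\delta_i,4\delta_i]$ for some $i\in[\kappa]$, and the first two cases of \eqref{eq:q} give the claim. If $u>u_0$, then $n_0\sqrt u\ge Nm/(3\beta)\ge3\kappa\beta$. The third case gives
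\[
|Q(u)|\le\exp\big(-n_0u+2\kappa\beta\sqrt u\big)\le e^{-\beta\sqrt u}.
\]
Now take $u=j/M$. If $j\le j_0$, then $p(1-u)=0$. If $j>j_0$, the product over $l$ has modulus
\[
\binom{j-1}{j_0}\le(ej/j_0)^{j_0}\le e^{2\sqrt{jj_0}} .
\]
Since $\beta\sqrt u=\alpha\sqrt j+3\sqrt{jj_0}$, we obtain
\[
|p(1-j/M)|\le2e^{-\alpha\sqrt j-\sqrt{jj_0}}\le2e^{-j_0}e^{-\alpha\sqrt j}\le\frac{\eps}{6M}e^{-\alpha\sqrt j}.
\]
This proves the lemma. \qed

\subsection{Completing the proof}

Fix $P$ and $z_\query$. By Lemma~\ref{lem:sep}, $F$ is $S$-separable, and it remains so as a function of $\bar M<2M$ positions. Apply Lemmas~\ref{lem:expand}--\ref{lem:poly} with $\bar M$ in place of $M$, and with $\alpha$ from Lemma~\ref{lem:coef}. Then $\kappa^2\beta^2=O(MH)$. So for large enough $C$, the hypothesis of Lemma~\ref{lem:poly} holds and $W$ satisfies the stated bound. By \eqref{eq:filter},
\[
\Big|\sum_ka_kg_k-c_0\Big|\le\sum_{j=1}^{\bar M-1}6e^{\alpha\sqrt j}\cdot\frac{\eps}{6\bar M}e^{-\alpha\sqrt j}\le\eps,
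\]
which is \eqref{eq:main}. The weights do not depend on $F$, $P$ or $z_\query$. Taking $F$ to be the loss of $f$ and averaging over $P\sim\pi$ and $z_\query\sim P$ gives $|\Lrep(f)-L(f)|\le\eps$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $d=9k$. We split the coordinates of $w$ into $8k$ \emph{carriers}, which can be read exactly from a long prompt, and $k$ \emph{payloads}, which cannot. The carriers determine the payloads through a rule that short prompts do not reveal.

\paragraph{Step One: The construction}
Choose $A\in\mathbb F_2^{k\times8k}$ such that $A^\top\xi$ has at least $2k$ nonzero entries for every $\xi\ne0$. Such a matrix exists: by Hoeffding's inequality, a uniformly random one fails with probability at most $(2^k-1)e^{-k}<1$. Put
\[
m=\Big\lfloor\sqrt{\frac{M}{16d\log M}}\Big\rfloor,\qquad\Delta=\sqrt{\frac{d}{64M}} .
\]
Then $m^2\ge M/(64d\log M)$ and $\Delta\le1/4$. For $s\in\mathbb F_2^k$, define $\pi_s$ as follows. Draw $h_1,\dots,h_{8k}$ independently and uniformly from $\{0,\dots,2m-1\}$. Let $\phi_i=\pi h_i/m$, where $\pi$ without a subscript now denotes the usual constant. Let $u=h\bmod2$ and $v=Au+s$, and set
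\[
w_i=\sin^2(\phi_i/2)\quad(i\in[8k]),\qquad w_{8k+j}=\tfrac12+(-1)^{v_j}\Delta\quad(j\in[k]).
\]

\paragraph{Step Two: A good learner for each $s$}
For each coordinate $i$, the learner $f_s$ counts the number $n_i$ of examples with $x=e_i$ and the number of those with $y=1$. This is one sweep of width $2d\lceil\log_2(M+1)\rceil$. Let $\hat w_i$ be the empirical frequency, or $0$ if $n_i=0$, and let $\theta(a)=2\arcsin\sqrt a$. For a carrier, $\theta(w_i)=(\pi/m)\min\{h_i,2m-h_i\}$, which determines both $w_i$ and $u_i$. The learner rounds each carrier's $\theta(\hat w_i)$ to the nearest multiple of $\pi/m$, computes $u$ and $v=Au+s$, and predicts with the resulting $w$.

For Bernoulli distributions with means $a$ and $b$, Jensen's inequality gives
\[
\KL(a\|b)\ge-2\log\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)=-2\log\cos\frac{\theta(a)-\theta(b)}2\ge\frac{(\theta(a)-\theta(b))^2}{4}.
\]
So a rounding error requires $\KL(\hat w_i\|w_i)\ge\pi^2/(16m^2)$. By Lemma~\ref{lem:chernoff}, $n_i\ge M/(2d)$ except with probability $e^{-M/(8d)}\le M^{-8}$. Given such an $n_i$, a rounding error has probability at most $2\exp(-\pi^2M/(32dm^2))\le2M^{-4}$. Thus $w$ is recovered exactly except with probability $3dM^{-4}\le M^{-3}$. This proves the first claim.

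\paragraph{Step Three: Short prompts hide $s$}
Let $n=N+1$, and let $\mathbb Q_s$ be the law of a training prompt, which consists of $n$ labeled examples. Let $p_v(z;\phi)$ be the probability of the prompt $z$ given $\phi$ and $v$. It is a product of $n$ factors of the form $w_i/d$ or $(1-w_i)/d$. Since $w_i=(1-\cos\phi_i)/2$ for carriers, it is a trigonometric polynomial in $\phi$. Its Fourier coefficients $\hat p_v(z;\omega)$ vanish unless $\|\omega\|_1\le n$. Expanding the indicator of $v=Au+s$ in characters,
\[
\mathbb Q_s(z)=2^{-k}\sum_{v,\xi\in\mathbb F_2^k}(-1)^{\xi\cdot(v+s)}\,\E_\phi\big[(-1)^{(A^\top\xi)\cdot u}\,p_v(z;\phi)\big].
\]
The terms with $\xi=0$ form a probability law $\bar{\mathbb Q}$ that does not depend on $s$. Since $(-1)^{u_i}=e^{\mathrm im\phi_i}$, the expectation above is the sum of $\hat p_v(z;m\nu)$ over all $\nu\in\Z^{8k}$ with $\nu\equiv A^\top\xi\pmod2$. These sets of $\nu$ are disjoint for distinct $\xi$, and $\|\nu\|_1\ge2k$ when $\xi\ne0$. Hence
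\begin{equation}\label{eq:tv}
\|\mathbb Q_s-\bar{\mathbb Q}\|_1\le\max_v\sum_{\|\nu\|_1\ge2k}\ \sum_z|\hat p_v(z;m\nu)| .
\end{equation}
If $n<2km$, the right side is zero. For small enough $c$, this holds in the first case of the theorem.

For the second case, let $\tau>0$. In the integral that defines $\hat p_v(z;\omega)$, shift each $\phi_i$ by $-\mathrm i\tau\operatorname{sign}(\omega_i)$. For complex $\phi$ we have $|\sin^2(\phi/2)|+|\cos^2(\phi/2)|=\cosh(\operatorname{Im}\phi)$. So on the shifted contour, $\sum_z|p_v(z;\phi)|\le(\cosh\tau)^n\le e^{n\tau^2/2}$. This gives
\[
\sum_z|\hat p_v(z;\omega)|\le e^{n\tau^2/2-\tau\|\omega\|_1}.
\]
Take $\tau=mk/n$. For small enough $c$ we have $n\le m^2k/16$, so that $\tau m\ge16$ and
\[
\sum_{\|\nu\|_1\ge2k}e^{-\tau m\|\nu\|_1}\le e^{-\tau mk}\sum_{\nu}e^{-\tau m\|\nu\|_1/2}=e^{-\tau mk}\coth(\tau m/4)^{8k}\le e^{-3\tau mk/4}.
\]
Thus \eqref{eq:tv} is at most $\exp(-m^2k^2/(4n))$, which is at most $1/(8B)$ for small enough $c$. In both cases, the training data under $\pi_s$ are within total variation distance $1/16$ of data whose law does not depend on $s$.

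\paragraph{Step Four: Without $s$, the payloads cannot be estimated}
For a learner $f$, let $\bar f$ be its prediction clipped to $[\frac12-\Delta,\frac12+\Delta]$, and define
\[
e_s(f)=\E_{\pi_s}\big[(\bar f-\langle w,x_\query\rangle)^2\,\mathbf 1\{x_\query\text{ is a payload coordinate}\}\big].
\]
Then $e_s(f)\le\Err_{\pi_s}(f)$ and $0\le e_s(f)\le4\Delta^2/9$.

Fix $f$ and let $s$ be uniform. Then $v$ is uniform and independent of $\phi$. Condition on $x_\query=e_{8k+j}$, on $\phi$, and on all entries of $v$ other than $v_j$. Let $\mu_0,\mu_1$ be the laws of the $M$ context examples for the two values of $v_j$. Their divergence is at most
\[
\frac Md\cdot\frac{4\Delta^2}{1/4-\Delta^2}\le\frac13 ,
\]
so by Pinsker's inequality their total variation distance is at most $1/2$. For any prediction, the squared errors against $\frac12+\Delta$ and $\frac12-\Delta$ sum to at least $2\Delta^2$. The conditional error is therefore at least $\Delta^2\sum_z\min\{\mu_0(z),\mu_1(z)\}\ge\Delta^2/2$. Hence the average of $e_s(f)$ over $s$ is at least $\Delta^2/18$.

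The same bound holds for a random $f$ that is independent of $s$. By Step Three, the average of $\E\,e_s(\hat f)$ over $s$ is at least
\[
\frac{\Delta^2}{18}-\frac1{16}\cdot\frac{4\Delta^2}{9}=\frac{\Delta^2}{36}=\frac{d}{2304M}.
\]
This proves the second claim. \qed

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
The first part is immediate from Theorem~\ref{thm:main}. For the second, $\widehat L_{\mathsf{rep}}(f)$ is an average of $B$ independent variables in $[-W,W]$ with mean $\Lrep(f)$. By Hoeffding's inequality and a union bound, it is within $\eps$ of $\Lrep(f)$ for all $f\in\calF$, except with probability $2|\calF|\exp(-B\eps^2/(2W^2))\le\delta$. It is then within $2\eps$ of $L(f)$ for all $f\in\calF$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
With its random choices fixed, the algorithm's acceptance indicator has state size $2rs$. Each pass is a forward sweep, and a backward sweep returns the memory to the first position. Take $\eps=1/12$, so that $H=O(rs\log^3M)$. Inequality \eqref{eq:main} is preserved by averaging over the random choices.

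For the first part, we must have $N<M$, since otherwise the advantage is at most $\delta$. If $N<C\sqrt{MH}$, the claim holds. Otherwise Theorem~\ref{thm:main} applies. Each replayed acceptance probability uses at most $N$ samples, so it differs by at most $\delta$ between $\pi_0$ and $\pi_1$. Thus $1/3\le2\eps+W\delta$. This forces $\delta>0$ and $W\ge1/(6\delta)\ge\delta^{-1/2}$, and the bound on $W$ gives the claim.

For the second part, the mean of any function of $k$ random pairs $(i,x_i)$ is a polynomial in $x$ of degree at most $k$. Let $N=\lceil C\sqrt{MH}\rceil$. If $N\le M$, the weighted sum in \eqref{eq:main} is a polynomial of degree at most $N$ within $5/12$ of $h$. If $N>M$, the acceptance probability itself is such a polynomial. Composing with a fixed univariate polynomial reduces the error to $1/3$. So $\widetilde{\deg}(h)=O(N)$.
\end{proof}

\section{Technical lemmas}

The first four statements are standard.

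\begin{lemma}[H\"older's inequality for Schatten norms, \cite{Bha97}]\label{lem:holder}
Let $\|X\|_{(R)}$ be the $\ell_R$ norm of the singular values of $X$. For complex square matrices, $|\tr(X_1\cdots X_R)|\le\prod_{r}\|X_r\|_{(R)}$ and $\|DXU\|_{(R)}\le\|D\|_{op}\|X\|_{(R)}\|U\|_{op}$.
\end{lemma}

\begin{lemma}[Markov's inequality, \cite{BE95}]\label{lem:markov}
If $h$ is a real polynomial of degree at most $n$, then $\max_{[0,b]}|h'|\le(2n^2/b)\max_{[0,b]}|h|$.
\end{lemma}

\begin{lemma}[Chebyshev polynomials, \cite{BE95}]\label{lem:cheb}
All roots of $\mathsf T_m$ lie in $[-1,1]$, and $|\mathsf T_m|\le1$ there. We have $|\mathsf T_m(-y)|=|\mathsf T_m(y)|$. On $[1,\infty)$, $\mathsf T_m$ increases from $1$ and satisfies $\frac12(y+\sqrt{y^2-1})^m\le\mathsf T_m(y)\le(2y)^m$.
\end{lemma}

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
If $X$ is binomial with parameters $n$ and $a$, then $\Pr[X\le na/2]\le e^{-na/8}$, and $\Pr[\KL(X/n\,\|\,a)\ge t]\le2e^{-nt}$ for all $t>0$.
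\end{lemma}

The last lemma is the usual polynomial approximation of softmax attention; see, e.g.,~\cite{AS23}. It is not used in the proofs above.

\begin{lemma}[Bounded softmax transformers]\label{lem:softmax}
Fix a depth, a width, a number of heads, a head dimension $r$ and a constant $b$. Consider a softmax transformer of this size, causal or not. Suppose that its weight matrices and embedded tokens, including positional encodings, have norm at most $b$. Suppose that its token-wise maps and readout are $b$-Lipschitz and have norm at most $b$ at the origin. Then for every $\delta\in(0,1/2)$, it is uniformly within $\delta$ of a learner of state size $O(\log^r(1/\delta)\log(M/\delta))$. The implied constant does not depend on $M$ or $\delta$.
\end{lemma}

\begin{proof}
Attention outputs are convex combinations of values. So all activations are bounded, and each layer is Lipschitz on bounded sets in the maximum norm over positions, with constants independent of $M$. It is therefore enough to approximate one head, on bounded inputs, to within $O(\delta')$, where $\delta'$ is a small constant multiple of $\delta$.

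For a query $q$, key $k$ and value $v$, replace $e^{\langle q,k\rangle}$ by $\sum_{|\nu|\le g}q^\nu k^\nu/\nu!$, where $g=O(\log(1/\delta'))$ is large enough for error $\delta'$. Round each $k^\nu$ and each entry of $k^\nu v$ to a multiple of $\delta'$. At most two sweeps compute and distribute the $O(g^r)$ running sums exactly, with $O(\log(M/\delta'))$ bits for each. Divide the numerator and denominator of the attention output by the number of attended positions. Since $\sum_\nu|q^\nu|/\nu!=e^{\|q\|_1}=O(1)$, both then have error $O(\delta')$. The denominator is bounded below by a positive constant, so the ratio has error $O(\delta')$.
\end{proof}

\end{document}
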